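\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{mthd}{Method}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Solving Large and Sparse Implicit Complementarity Problems at a Rate Independent of the Dimension and the Contraction Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider the implicit complementarity problem (ICP) whose obstacle map $\zeta$ is known only through its values and a bound $|\zeta(x)-\zeta(y)|\le\Psi|x-y|$. The iteration bounds of modulus-based methods grow without limit as their contraction factor tends to one. We show that this loss can be avoided. If $\Psi$ has at most $d$ nonzeros in each row, then a secant method reduces the error bound by a factor $\epsilon$ in $O(\sqrt d\log(1/\epsilon))$ iterations, whatever the dimension and the contraction factor. This holds under the known convergence condition for $P$-matrices and under a natural condition for $H_+$-matrices. When the rows and columns of $\Psi$ have boundedly many nonzeros, $O(\log(1/\epsilon))$ evaluations of $\zeta$ suffice. No smoothness, monotonicity or separability is assumed. The same method finds the fixed point of every sparse componentwise contraction in almost linear time. We also prove that the factor $\sqrt d$ is optimal up to a logarithmic factor, and that the result fails for general contractions in the maximum norm.
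\end{abstract}

\section{Introduction}

The implicit complementarity problem goes back to the work of Bensoussan and Lions on impulse control \cite{BL}; see also Pang \cite{Pang}. It describes obstacle problems in which the obstacle depends on the solution. After discretization such problems are large and sparse, and their conditioning worsens as the mesh is refined.

For $A\in\R^{n\times n}$, $q\in\R^n$ and $\zeta:\R^n\to\R^n$, the problem ICP$(q,A,\zeta)$ asks for $z\in\R^n$ with
\begin{equation}\label{icp}
Az+q\ge0,\qquad z-\zeta(z)\ge0,\qquad (z-\zeta(z))^T(Az+q)=0.
\end{equation}
Throughout the article a nonnegative matrix $\Psi$ is given such that
\begin{equation}\label{lip}
|\zeta(x)-\zeta(y)|\le\Psi|x-y|\qquad\text{for all }x,y\in\R^n .
\end{equation}
Any further information about $\zeta$ has to be obtained by evaluating it.

Bai \cite{Bai} developed modulus-based matrix splitting methods for $\zeta=0$ in 2010, and Hong and Li \cite{HL} carried them over to the ICP in 2016. Later variants are due to Zheng and Vong \cite{ZV}, Li, Ding and Yin \cite{LDY}, and Guo, Li and Luo \cite{GLL}. In 2023, Kumar, Deepmala and Das \cite{KDD} introduced a diagonal relaxation matrix in order to lower the number of iterations for large and sparse problems. They use \eqref{lip} to obtain an estimate $|x^{(k+1)}-x^*|\le T|x^{(k)}-x^*|$, which gives convergence when $\rho(T)<1$. Recent work such as \cite{SKD} rests on estimates of the same kind. If $\theta<1$ is the resulting contraction factor, the guarantee is $O(\kappa\log(1/\epsilon))$ iterations, where $\kappa=1/(1-\theta)$.

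General algorithms for contractions replace the factor $\kappa$ by a power of the dimension. For the Euclidean norm, ellipsoid methods do this in polynomial time \cite{STW,HKS}. For the maximum norm, Chen, Li and Yannakakis \cite{CLY,CLY2} need $O(n\log(\kappa/\epsilon))$ evaluations, and Soleymani and Farina \cite{SF} obtain quasipolynomial time. Polynomial time for the $\ell_1$-norm was obtained in \cite{L1}. All these bounds on the number of evaluations are at least linear in $n$.

We prove that for sparse $\Psi$ neither factor is needed. Let $\Psi$ have at most $d$ nonzeros in each row.
\begin{enumerate}
\item Under the condition $\rho(T)<1$ of \cite{KDD}, or under an $H_+$-matrix condition, $O(\sqrt d\log(1/\epsilon))$ iterations suffice. They use $O((d+\log n)\log(1/\epsilon))$ evaluations of $\zeta$. If the rows and columns of $\Psi$ have boundedly many nonzeros, they use $O(\log(1/\epsilon))$ evaluations, as bisection does for a single equation (Theorem \ref{main}, Corollaries \ref{corP} and \ref{corH}).
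\item The fixed point of any map $g$ with $|g(x)-g(y)|\le K|x-y|$, where $\rho(K)<1$ and $K$ has sparse rows, can be computed in almost linear time. The dependence on $\kappa$ is polylogarithmic. This gives almost linear time for a wide class of ICPs with $H_+$-matrices (Theorem \ref{time}, Corollary \ref{cortime}).
\item The factor $\sqrt d$ is optimal up to a logarithmic factor, even among randomized methods. If \eqref{lip} is weakened to contractivity in the maximum norm, then in high dimension no method improves on plain iteration without $\exp(\Omega(d))$ evaluations (Theorem \ref{lower}).
\end{enumerate}
For example, let $A$ be the five-point Laplacian on a square grid with $n$ nodes. Let each $\zeta_i$ be any function of the four neighbouring values that is $\frac14$-Lipschitz in each of them. Then $\kappa$ has order $n$, so both kinds of earlier bounds give at least order $n$ evaluations per digit of accuracy. Our bound is a constant number per digit, in almost linear time. To our knowledge, no bound independent of both $n$ and $\kappa$ was known for such maps.

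The reason is a property of the componentwise bound \eqref{lip}. Averaging such a map over a box of radius $h$ moves the solution by $O(h)$, whereas the usual perturbation bound for contractions gives $O(\kappa h)$. We construct an affine model that obeys the same estimate as these averages.

Several tools come from earlier work. Column groups are due to Curtis, Powell and Reid \cite{CPR}, and difference stencils of shrinking size are used in implicit filtering \cite{Kelley}. Hochbaum and Shanthikumar \cite{HS} combine scaling with a proximity bound for separable convex problems. Box-constrained Newton steps appear in \cite{CMTV}, and distributions over evaluation points are central to \cite{L1}. Our relaxation matrix resembles the affine scaling term of Coleman and Li \cite{CL}. The lower bound follows Nemirovski's idea \cite{Nem} of revealing one hidden vector in each round.

Section 2 collects notation, definitions, two lemmas and the method of \cite{KDD}. Section 3 gives equivalent fixed-point forms of the ICP and the new methods. Section 4 contains the convergence theorems and the lower bounds, and Section 5 concludes.

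\section{Preliminaries}

We use the following notation.
\begin{itemize}
\item Inequalities, absolute values, maxima and minima of vectors and matrices are taken entrywise, and $e=(1,\dots,1)^T$.
\item $\|\cdot\|$ is the maximum norm or the induced matrix norm. For $v>0$ we put $\|u\|_v=\max_j|u_j|/v_j$.
\item $\rho(\cdot)$ is the spectral radius and $\nnz(\cdot)$ is the number of nonzero entries.
\item $[y]_\tau=\max\{-\tau e,\min\{y,\tau e\}\}$ is the projection onto a cube.
\item $A=D-B$, where $D$ is the diagonal part of $A$. If $D$ has a positive diagonal, then $J=D^{-1}|B|$.
\item The accuracy satisfies $0<\epsilon\le1/2$. Evaluations and arithmetic are exact, and running times count arithmetic operations.
\end{itemize}

\begin{defn}
The matrix $A$ is a $P$-matrix if its principal minors are positive. It is an $H_+$-matrix if its diagonal is positive and $\rho(J)<1$. It is an $M$-matrix if it is an $H_+$-matrix and $B\ge0$.
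\end{defn}

\begin{defn}
Let $0\le K\in\R^{m\times p}$. A map $g:\R^p\to\R^m$ is \emph{$K$-Lipschitz} if $|g(u)-g(u')|\le K|u-u'|$ for all $u,u'$. If also $m=p$ and $\rho(K)<1$, then $g$ is a \emph{componentwise contraction} (a $P$-contraction in \cite{OR}).
\end{defn}

The component $g_i$ then depends only on the variables in $S_i=\{j:K_{ij}\ne0\}$. The \emph{row sparsity} of $K$ is $d=\max\{1,\max_i|S_i|\}$. We denote by $\chi$ the number of groups in a given partition of the columns such that each $S_i$ meets each group at most once. If every column has at most $d'$ nonzeros, greedy colouring gives $\chi\le1+d'(d-1)$.

\begin{defn}\label{contr}
Let $g$ be $K$-Lipschitz and let $G:\R^m\to\R^p$ be a known map. The equation
\begin{equation}\label{fp}
u=G(g(u))
\end{equation}
is \emph{contractive}, with weight $v>0$ and factor $\theta\in(0,1)$, if for all $t\ge0$ and $a,a'\in\R^m$
\begin{equation}\label{hyp}
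|a-a'|\le tKv\quad\Longrightarrow\quad|G(a)-G(a')|\le\theta tv .
\end{equation}
We write $\kappa=1/(1-\theta)$.
\end{defn}

In this case $G\circ g$ is a $\theta$-contraction for $\|\cdot\|_v$, so \eqref{fp} has a unique solution $u^*$. For an affine map $G(a)=Ca+b$, condition \eqref{hyp} says that $|C|Kv\le\theta v$. Weights are found by solving a linear system: if $P\ge0$ and $\rho(P)<1$, then $v=(I-P)^{-1}e\ge e$ satisfies $Pv\le(1-1/\|v\|)v$.

\begin{defn}
Let $X\in\{-1,1\}^{\nu\times p}$, and let $X_i$ consist of the columns of $X$ indexed by $S_i$. Then $X$ is a \emph{design} of size $\nu$ for $K$ if $\|X_ia\|_2^2\ge\frac\nu4\|a\|_2^2$ for all $i$ and all $a\in\R^{S_i}$.
\end{defn}

\begin{lem}\label{design}
There is an explicit design of size $\nu<2\chi$. Moreover, a uniformly random sign matrix with a suitable $\nu=O(d+\log m)$ is a design with probability at least $1/2$.
\end{lem}

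\begin{proof}
Let $\nu$ be the least power of two with $\nu\ge\chi$. Assign to each group its own column of a Hadamard matrix of order $\nu$, and use that column for all members of the group. Then $X_i^TX_i=\nu I$.

By \cite[Theorem 5.39]{Ver}, there are absolute constants $c_1,c_2>0$ with the following property. The least singular value of a random sign matrix with $\nu$ rows and at most $d$ columns is at least $\sqrt\nu-c_1\sqrt d-t$, except with probability $2\exp(-c_2t^2)$. Take $t=\sqrt\nu/4$ and apply the union bound to $X_1,\dots,X_m$.
\end{proof}

\begin{lem}[{\cite[Theorem 2]{AJSS}}]\label{solver}
Let $L=sI-P$, where $P\ge0$ has order $p$ and $\rho(P)<s$. Let $\Gamma\ge s\max\{\|L^{-1}\|_1,\|L^{-1}\|\}$ and $0<\epsilon'\le1/2$. Given $b$, a randomized algorithm finds $x$ with $\|b-Lx\|_2\le\epsilon'\|b\|_2$ in expected time $(p+\nnz(P))^{1+o(1)}\log^{O(1)}(\Gamma/\epsilon')$.
\end{lem}

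The cited theorem bounds the expected residual. The form above follows by repetition, because the residual can be checked. This lemma is used only for the running times in Theorem \ref{time} and Corollary \ref{cortime}.

\begin{mthd}[\cite{KDD}]\label{old}
Let $A=M-N$ and $\gamma>0$. Let $\Omega_1,\Omega_2$ be positive diagonal matrices, and let $\phi$ be a diagonal matrix such that $W=\Omega_2+(M+\phi)\Omega_1$ is nonsingular. Starting from $x^{(0)}$, compute
\begin{align*}
z^{(k)}&=A^{-1}\big[\gamma^{-1}\Omega_2(|x^{(k)}|-x^{(k)})-q\big],\\
x^{(k+1)}&=W^{-1}\big[(N+\phi)\Omega_1x^{(k)}+(\Omega_2-A\Omega_1)|x^{(k)}|-\gamma A\zeta(z^{(k)})-\gamma q\big].
\end{align*}
\end{mthd}

By \cite[Theorem 4.1]{KDD}, this method converges for a $P$-matrix $A$ if $\rho(T)<1$, where $T=T_1+T_2$ and
\[
T_1=|W^{-1}|\big(|(N+\phi)\Omega_1|+|\Omega_2-A\Omega_1|\big),\qquad T_2=2|W^{-1}||A|\Psi|A^{-1}|\Omega_2 .
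\]

\section{Main results}

We first write the ICP as a contractive equation, and then give a method for all such equations. Three conditions are considered.
\begin{itemize}
\item[(C1)] $A$ is a $P$-matrix and $\rho(T)<1$ for some given parameters of Method \ref{old}.
\item[(C2)] $A$ is an $H_+$-matrix, and $Jv<v$ and $\Psi v<v$ for some given $v>0$.
\item[(C3)] $A$ is an $H_+$-matrix and $\rho(\max\{J,\Psi\})<1$.
\end{itemize}
Condition (C3) implies (C2). For an $M$-matrix $A$, condition (C3) follows in turn from the hypotheses of \cite[Theorem 4.2]{KDD}. Indeed, those hypotheses provide $w>0$ with $2|A|\Psi A^{-1}\Omega_2w<D\Omega_1w\le\Omega_2w$. Then $v=A^{-1}\Omega_2w>0$ satisfies $D\Psi v<Av$, that is, $(J+\Psi)v<v$.

\begin{thm}\label{equiv}
Under each of (C1), (C2) and (C3), ICP$(q,A,\zeta)$ is equivalent to a contractive equation \eqref{fp} with $m\le3n$, in which one evaluation of $g$ requires one evaluation of $\zeta$. In particular, the ICP has a unique solution $z^*$. Moreover:
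\begin{enumerate}
\item under (C1), $u=(x,z)$, $G$ is affine, and $d,\chi$ are those of $\Psi$;
\item under (C2), $u=z$, and $d,\chi$ are those of $\Psi$;
\item under (C3), $u=z$, $G$ is the identity, and $K=\max\{J,\Psi\}$.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Put $g(x,z)=(x,|x|,\zeta(z))$ and
\[
K=\begin{pmatrix}I&0\\I&0\\0&\Psi\end{pmatrix},\qquad
G(a)=\begin{pmatrix}W^{-1}[(N+\phi)\Omega_1a_1+(\Omega_2-A\Omega_1)a_2-\gamma Aa_3-\gamma q]\\
A^{-1}[\gamma^{-1}\Omega_2(a_2-a_1)-q]\end{pmatrix},
\]
where $a=(a_1,a_2,a_3)$. The two blocks of \eqref{fp} read
\[
A\big[\Omega_1(|x|+x)+\gamma\zeta(z)\big]=\Omega_2(|x|-x)-\gamma q,\qquad \gamma Az=\Omega_2(|x|-x)-\gamma q .
\]
Since $A$ is nonsingular, they are equivalent to $z-\zeta(z)=\gamma^{-1}\Omega_1(|x|+x)$ and $Az+q=\gamma^{-1}\Omega_2(|x|-x)$. These equations imply \eqref{icp}. Conversely, a solution of \eqref{icp} satisfies them with $x=\frac\gamma2[\Omega_1^{-1}(z-\zeta(z))-\Omega_2^{-1}(Az+q)]$.

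Choose $v_1>0$ and $\theta\in(0,1)$ with $Tv_1\le\theta^2v_1$. Put $v_2=\frac{2}{\gamma\theta}|A^{-1}|\Omega_2v_1>0$ and $v=(v_1,v_2)$, and let $C$ be the linear part of $G$. The second block of $|C|Kv$ is $\theta v_2$. The first block is at most $T_1v_1+\theta^{-1}T_2v_1\le\theta^{-1}Tv_1\le\theta v_1$. This proves \eqref{hyp}.

(2) Problem \eqref{icp} says that $\min\{D^{-1}(Az+q),z-\zeta(z)\}=0$, or equivalently
\begin{equation}\label{jac}
z=\max\{D^{-1}(Bz-q),\zeta(z)\}.
\end{equation}
Put $g(z)=(z,\zeta(z))$, $K=\binom{I}{\Psi}$ and $G(a_1,a_2)=\max\{D^{-1}(Ba_1-q),a_2\}$. Then \eqref{hyp} holds for any $\theta\in(0,1)$ with $\max\{Jv,\Psi v\}\le\theta v$.

In both cases the identity blocks of $K$ have one nonzero in each row, so they change neither $d$ nor $\chi$.

(3) The right side of \eqref{jac} is $\max\{J,\Psi\}$-Lipschitz, and we take it as $g$.
\end{proof}

Let $V=\diag(v)$. Replacing $g$, $K$ and $G$ by $g(V\cdot)$, $KV$ and $V^{-1}G$ preserves the sets $S_i$ and turns the weight into $e$. We therefore state the methods, and carry out their analysis, with $v=e$.

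\begin{mthd}[Secant method]\label{new}
Let \eqref{fp} be contractive, and let $X$ be a design for $K$ with rows $w_1^T,\dots,w_\nu^T$.

\noindent\textbf{Step 0}: Choose $c\in\R^p$ and a bound $R_0\ge\|c-u^*\|$. Set $R=R_0$ and $\ell=\lceil4\sqrt d\,\rceil$.

\noindent\textbf{Step 1}: If $R\le\epsilon R_0$, return $c$. Otherwise set
\[
h=\frac{4R}{9},\qquad\tau=\frac{h}{8\sqrt d},\qquad\delta=2h(1-\theta).
\]

\noindent\textbf{Step 2}: Evaluate $g$ at the $2\nu$ points $c\pm hw_k$, and form
\[
\alpha_{ik}=\frac{g_i(c+hw_k)+g_i(c-hw_k)}2,\qquad\omega_{ik}=\frac{g_i(c+hw_k)-g_i(c-hw_k)}2 .
\]
Put $\bar\alpha_i=\frac12(\min_k\alpha_{ik}+\max_k\alpha_{ik})$ and $\omega_i=(\omega_{i1},\dots,\omega_{i\nu})^T$. Let row $i$ of $\tilde E\in\R^{m\times p}$ vanish outside $S_i$, and let it equal the least squares slope $h^{-1}\omega_i^TX_i(X_i^TX_i)^{-1}$ on $S_i$. Put $E=\max\{-K,\min\{\tilde E,K\}\}$.

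\noindent\textbf{Step 3}: Set $u=c$ and perform the following \emph{iteration} $\ell$ times. Evaluate $g(2u-c)$ and define
\begin{equation}\label{model}
\hat g(y)=\tfrac12\big(g(2u-c)+\bar\alpha\big)+Ey,\qquad r(y)=G(\hat g(y))-u-y .
\end{equation}
Find $y$ with $\|y\|\le\tau$ such that, for every $j$,
\begin{equation}\label{adm}
r_j(y)>\delta\ \Rightarrow\ y_j\ge\tau/2,\qquad r_j(y)<-\delta\ \Rightarrow\ y_j\le-\tau/2 .
\end{equation}
Replace $u$ by $u+y$.

\noindent\textbf{Step 4}: Replace $c$ by $u$ and $R$ by $8R/9$, and go to Step 1.
\end{mthd}

The choice $R_0=\kappa\|G(g(c))-c\|$ is always valid. One pass through Steps 1--4 is a \emph{stage}, and a vector $y$ as in Step 3 is \emph{admissible}.

An admissible vector can always be found without evaluating $g$. Since $|E|\le K$, the map $y\mapsto[y+r(y)]_\tau$ is a $\theta$-contraction of the cube $\|y\|\le\tau$. Finitely many applications of this map give $\|y-[y+r(y)]_\tau\|\le\min\{\delta,\tau/2\}$, which implies \eqref{adm}. For affine $G$ we use the following method, whose diagonal relaxation matrix is proportional to the modulus of the residual.

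\begin{mthd}[Relaxation method for Step 3]\label{inner}
Let $G(a)=Ca+b$.

\noindent\textbf{Step 0}: Set $\mu=\lceil4\ln(5\kappa)\rceil$, $\eta=2\tau/\mu$, $y^{(0)}=0$ and $r^{(0)}=r(0)$.

\noindent\textbf{Step 1}: For $k=0,\dots,\mu-1$, put $\Phi^{(k)}=\eta^{-1}\diag(|r^{(k)}|)$, solve
\begin{equation}\label{lin}
(I-CE+\Phi^{(k)})s^{(k)}=r^{(k)},
\end{equation}
and set $y^{(k+1)}=y^{(k)}+\frac12s^{(k)}$ and $r^{(k+1)}=\frac12(r^{(k)}+\Phi^{(k)}s^{(k)})$.

\noindent\textbf{Step 2}: Return $y^{(\mu)}$.
\end{mthd}

\section{Convergence analysis}

We begin with the estimate for the model $\hat g$. The stencil radius $h$ enters it through a maximum. An additive error of order $h$ would be amplified by $\kappa$.

\begin{lem}\label{key}
If $\|u-c\|\le h/2$ and $\|y\|\le\tau$, then
\begin{equation}\label{keyeq}
|\hat g(y)-g(u^*)|\le K\max\{|u+y-u^*|,\,2he\}.
\end{equation}
\end{lem}

\begin{proof}
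Fix $i$. If $S_i$ is empty, then $g_i$ is constant and $\hat g_i=g_i$, so assume that $S_i\neq\emptyset$. Let $\psi(y)$ be the $i$th component of the right side of \eqref{keyeq}. Let $\tilde g$ be defined as $\hat g$, with $\tilde E$ in place of $E$.

We first show that $\tilde g_i(y)$ is an average of values of $g_i$. Put $\lambda=2h^{-1}X_i(X_i^TX_i)^{-1}y_{S_i}\in\R^\nu$. Then
\begin{equation}\label{lam}
hX_i^T\lambda=2y_{S_i},\qquad\omega_i^T\lambda=2(\tilde Ey)_i .
\end{equation}
Since $X$ is a design,
\[
\|\lambda\|_2^2=4h^{-2}y_{S_i}^T(X_i^TX_i)^{-1}y_{S_i}\le\frac{16d\tau^2}{\nu h^2}=\frac1{4\nu}.
\]
Hence $\Lambda=\sum_k|\lambda_k|\le1/2$. The number
\[
\alpha'=\bar\alpha_i+\frac{1}{1-\Lambda}\sum_k|\lambda_k|(\bar\alpha_i-\alpha_{ik})
\]
therefore satisfies $|\alpha'-\bar\alpha_i|\le\max_k|\alpha_{ik}-\bar\alpha_i|$. By the definition of $\bar\alpha_i$, it lies between $\min_k\alpha_{ik}$ and $\max_k\alpha_{ik}$. So $\alpha'=\sum_k\pi'_k\alpha_{ik}$ for a probability vector $\pi'$. The numbers $\pi_k=|\lambda_k|+(1-\Lambda)\pi'_k$ satisfy
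\[
\pi_k\ge|\lambda_k|,\qquad\sum_k\pi_k=1,\qquad\sum_k\pi_k\alpha_{ik}=\bar\alpha_i .
\]
Let the random vector $\xi$ equal $2u-c$ with probability $1/2$, and $c\pm hw_k$ with probability $(\pi_k\pm\lambda_k)/4$. Then $\|\xi-c\|\le h$, and \eqref{lam} gives
\begin{align*}
\EE\,\xi_j&=u_j+\tfrac h2\sum_k\lambda_k(w_k)_j=u_j+y_j\qquad(j\in S_i),\\
\EE\,g_i(\xi)&=\tfrac12g_i(2u-c)+\tfrac12\sum_k\pi_k\alpha_{ik}+\tfrac12\omega_i^T\lambda=\tilde g_i(y).
\end{align*}

Next let $j\in S_i$. If $|u_j^*-c_j|\ge h$, then $\xi_j-u_j^*$ does not change sign, and so $\EE|\xi_j-u_j^*|=|u_j+y_j-u_j^*|$. Otherwise $|\xi_j-u_j^*|\le2h$. It follows that
\begin{equation}\label{untr}
|\tilde g_i(y)-g_i(u^*)|\le\sum_{j\in S_i}K_{ij}\,\EE|\xi_j-u_j^*|\le\psi(y)\qquad\text{whenever }\|y\|\le\tau .
\end{equation}

It remains to pass from $\tilde E$ to $E$. Put $y'_j=\tau\sign\tilde E_{ij}$ if $|\tilde E_{ij}|>K_{ij}$, and $y'_j=y_j$ otherwise. Let $t=\sum_jK_{ij}|y'_j-y_j|$. Then $\hat g_i(y')=\hat g_i(y)+t$, $\hat g_i(y')\le\tilde g_i(y')$ and $\psi(y')\le\psi(y)+t$. Applying \eqref{untr} at $y'$, we obtain
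\[
\hat g_i(y)+t\le\tilde g_i(y')\le g_i(u^*)+\psi(y)+t .
\]
Thus $\hat g_i(y)-g_i(u^*)\le\psi(y)$. The same argument with $-\tau\sign\tilde E_{ij}$ in the definition of $y'$ gives $\hat g_i(y)-g_i(u^*)\ge-\psi(y)$.
\end{proof}

The next theorem is the central result of the article.

\begin{thm}\label{main}
Let \eqref{fp} be contractive with weight $v$ and any factor $\theta<1$, and let the initial vector satisfy $\|c-u^*\|_v\le R_0$. Then Method \ref{new} returns a vector within $\epsilon R_0$ of $u^*$ in $\|\cdot\|_v$. It uses at most
\[
\lceil4\sqrt d\,\rceil\,\lceil9\ln(1/\epsilon)\rceil\ \text{ iterations}\qquad\text{and}\qquad\big(2\nu+\lceil4\sqrt d\,\rceil\big)\lceil9\ln(1/\epsilon)\rceil\ \text{ evaluations of }g .
\]
The design can be chosen with $\nu=O(\min\{\chi,\,d+\log m\})$.
\end{thm}

\begin{proof}
Suppose that $\|c-u^*\|\le R$ at the start of a stage. At the start of each iteration we have $\|u-c\|\le(\ell-1)\tau\le h/2$, so Lemma \ref{key} applies. We claim that every admissible $y$ satisfies
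\begin{equation}\label{prog}
\|u+y-u^*\|\le\max\{\|u-u^*\|-\tau/2,\ 2h\}.
\end{equation}
Let $\Delta=\|u+y-u^*\|$ and assume that $\Delta>2h$. Choose $j$ with $|u_j^*-u_j-y_j|=\Delta$. By symmetry we may suppose that $u_j^*-u_j-y_j=\Delta$. Lemma \ref{key} gives $|\hat g(y)-g(u^*)|\le\Delta Ke$. By \eqref{hyp}, it follows that $\|G(\hat g(y))-u^*\|\le\theta\Delta$. Therefore
\[
r_j(y)\ge u_j^*-\theta\Delta-u_j-y_j=(1-\theta)\Delta>\delta .
\]
Now \eqref{adm} gives $y_j\ge\tau/2$. Hence $\Delta=u_j^*-u_j-y_j\le\|u-u^*\|-\tau/2$, which proves \eqref{prog}.

We have $\ell\tau/2\ge h/4=R/9$ and $2h=8R/9$. So \eqref{prog} shows that $\|u-u^*\|\le R$ throughout the stage, and that $\|u-u^*\|\le8R/9$ at its end. Since $\ln(9/8)>1/9$, there are at most $\lceil9\ln(1/\epsilon)\rceil$ stages. Each has $\ell$ iterations and $2\nu+\ell$ evaluations. The last assertion is Lemma \ref{design}.
\end{proof}

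We now bound the work within one iteration when $G$ is affine.

\begin{thm}\label{solves}
Let $G$ be affine. In each iteration of Method \ref{new}, the systems \eqref{lin} are nonsingular, their solutions satisfy $\|s^{(k)}\|\le\eta$, and Method \ref{inner} returns an admissible vector. The last assertion remains true if each $s^{(k)}$ is replaced by a vector $\hat s^{(k)}$ with
\[
\|\hat s^{(k)}\|\le\eta,\qquad\|\hat s^{(k)}-s^{(k)}\|\le\frac{\delta}{20\mu^2\sqrt d}.
\]
\end{thm}

\begin{proof}
We treat the inexact case, which includes the exact one. By induction the earlier steps were admissible, so $\|u-u^*\|\le R$. Lemma \ref{key} and \eqref{hyp} then give
\[
\|r^{(0)}\|\le\|G(\hat g(0))-u^*\|+\|u^*-u\|\le2R .
\]

Let $L_k=I-CE+\Phi^{(k)}$. Since $|CE|e\le|C|Ke\le\theta e$, this matrix is strictly diagonally dominant, and hence nonsingular. If $|s_j^{(k)}|=\|s^{(k)}\|$, then row $j$ of \eqref{lin} gives
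\[
(1-\theta+\Phi^{(k)}_{jj})\|s^{(k)}\|\le|r_j^{(k)}|=\eta\Phi^{(k)}_{jj}.
\]
Thus $\|s^{(k)}\|\le\eta$. The update of the residual has the form
\begin{equation}\label{mult}
r_j^{(k+1)}=r_j^{(k)}\cdot\tfrac12\big(1+\sign(r_j^{(k)})\,\hat s_j^{(k)}/\eta\big),
\end{equation}
and the last factor lies in $[0,1]$. So no component of $r^{(k)}$ reverses its sign or grows in modulus. In particular, $\|\Phi^{(k)}\|\le2R/\eta=18\mu\sqrt d$ and $\|L_k\|\le20\mu\sqrt d$.

Put $y=y^{(\mu)}$, so that $\|y\|\le\mu\eta/2=\tau$. The difference $r(y^{(k)})-r^{(k)}$ is zero for $k=0$. In step $k$ it changes by
\[
-\tfrac12(I-CE)\hat s^{(k)}+\tfrac12r^{(k)}-\tfrac12\Phi^{(k)}\hat s^{(k)}=\tfrac12L_k(s^{(k)}-\hat s^{(k)}).
\]
Hence $\|r(y)-r^{(\mu)}\|\le\delta/2$.

Suppose that $r_j(y)>\delta$. Then $r_j^{(\mu)}>\delta/2=4R/(9\kappa)$, and all $r_j^{(k)}$ are positive. From \eqref{mult} and the inequality $(1+t)/2\le\exp((t-1)/2)$ we get
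\[
r_j^{(\mu)}\le2R\exp(-\mu/2+y_j/\eta).
\]
If $y_j<\tau/2=\mu\eta/4$, the right side is at most $2R\exp(-\mu/4)\le2R/(5\kappa)$, a contradiction. So $y_j\ge\tau/2$. The case $r_j(y)<-\delta$ is symmetric.
\end{proof}

We apply these theorems to the ICP, first for a $P$-matrix and then for an $H_+$-matrix. To \emph{solve the ICP to accuracy $\epsilon$} means to pass from a bound $R_0$ on the initial error to the bound $\epsilon R_0$. The error is measured in the norm $\|\cdot\|_v$ of the equation given by Theorem \ref{equiv}.

\begin{coro}\label{corP}
Assume (C1), and let $d,\chi$ be those of $\Psi$. Then Methods \ref{new} and \ref{inner} solve ICP$(q,A,\zeta)$ to accuracy $\epsilon$ with
\[
O\big(\sqrt d\log(1/\epsilon)\big)\text{ iterations}\quad\text{and}\quad O\big(\min\{\chi,d+\log n\}\log(1/\epsilon)\big)\text{ evaluations of }\zeta .
\]
The implied constants are absolute. Each iteration solves $\lceil4\ln(5\kappa)\rceil$ linear systems of order $2n$.
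\end{coro}

\begin{coro}\label{corH}
Assume (C2), and let $d,\chi$ be those of $\Psi$. Then Method \ref{new} solves ICP$(q,A,\zeta)$ to accuracy $\epsilon$ within the same bounds on iterations and evaluations.
\end{coro}

Both corollaries follow from Theorems \ref{equiv} and \ref{main}, together with Theorem \ref{solves} for the first. In Corollary \ref{corP} the inverses in $C$ need not appear in the linear systems, since multiplying the unscaled system \eqref{lin} by $\diag(W,A)$ removes them. In Corollary \ref{corH}, Step 3 amounts to an ICP with an affine obstacle and additional bounds on the variables.

Next we estimate the total running time.

\begin{thm}\label{time}
Let $g:\R^n\to\R^n$ be $K$-Lipschitz, and let $v>0$ and $\theta\in(0,1)$ with $Kv\le\theta v$ be given. Put $\mathcal N=n+\nnz(K)$. From a vector within $R_0$ of the fixed point of $g$ in $\|\cdot\|_v$, one can compute a vector within $\epsilon R_0$ of it using $O((d+\log n)\log(1/\epsilon))$ evaluations of $g$ and expected additional time
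\[
d^2\,\mathcal N^{1+o(1)}+d\,\mathcal N^{1+o(1)}\log^{O(1)}(2\kappa)\log(1/\epsilon).
\]
\end{thm}

\begin{proof}
We apply Methods \ref{new} and \ref{inner} with $G$ the identity. Draw sign matrices with $\nu=O(d+\log n)$ until one is a design. By Lemma \ref{design}, at most two trials are needed on average. Testing a matrix and computing all $X_i(X_i^TX_i)^{-1}$ takes $O(\nu d\mathcal N)$ operations. After that, Step 2 takes $O(\nu\mathcal N)$ operations in each stage.

Each stage also solves $\ell\mu=O(\sqrt d\log(2\kappa))$ systems $(I-E+\Phi)s=r$. We remove the signs of $E$ by the standard doubling device \cite{Gre}. Put $E^\pm=\max\{\pm E,0\}$. Then
\[
L\begin{pmatrix}s\\-s\end{pmatrix}=\begin{pmatrix}r\\-r\end{pmatrix},\qquad L=\begin{pmatrix}I+\Phi-E^+&-E^-\\-E^-&I+\Phi-E^+\end{pmatrix}.
\]
By the proof of Theorem \ref{solves}, $\|r\|\le2R$ and $L=(1+18\mu\sqrt d)I-P$ with $P\ge0$. Also $Le\ge(1-\theta)e$. Hence $L$ is an $M$-matrix with $\|L^{-1}\|\le\kappa$ and $\|L^{-1}\|_1\le2n\kappa$.

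Apply Lemma \ref{solver} with $\epsilon'=1/(45\kappa^2\mu^2\sqrt{2nd})$. The first block of the result differs from $s$ by at most
\[
\kappa\epsilon'\sqrt{2n}\cdot2R=\frac{\delta}{20\mu^2\sqrt d}
\]
in the maximum norm. Projecting it onto the cube of radius $\eta$ does not increase this error, because $\|s\|\le\eta$. So Theorem \ref{solves} applies, and each solve takes expected time $\mathcal N^{1+o(1)}\log^{O(1)}(2\kappa)$. Theorem \ref{main} completes the proof.
\end{proof}

\begin{coro}\label{cortime}
Let $A$ be an $H_+$-matrix, let $d$ be the row sparsity of $\max\{J,\Psi\}$, and put $\mathcal N=\nnz(A)+\nnz(\Psi)$.
\begin{enumerate}
\item Under (C3), ICP$(q,A,\zeta)$ can be solved to accuracy $\epsilon$ within the bounds of Theorem \ref{time}.
\item Under (C2), let $Jv\le\theta_1v$ and $\Psi v\le\theta_2v$ with $\theta_1,\theta_2\in(0,1)$. Put $\theta=\max\{\theta_1,\theta_2\}$ and $\kappa'=1/(1-\min\{\theta_1,\theta_2\})$. Then the same holds with both bounds multiplied by $O(\kappa'\log(2\kappa'))$.
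\end{enumerate}
\end{coro}

\begin{proof}
Part (1) follows from Theorems \ref{equiv} and \ref{time}.

For (2), put $f_1(z)=D^{-1}(Bz-q)$ and $f_2=\zeta$. Suppose that $\theta_2\le\theta_1$; otherwise exchange the two maps. Let $\|z-z^*\|_v\le R$, and let $\tilde z$ be the fixed point of the componentwise contraction $w\mapsto\max\{f_1(w),f_2(z)\}$. By \eqref{jac},
\[
\|\tilde z-z^*\|_v\le\max\{\theta_1\|\tilde z-z^*\|_v,\ \theta_2R\}.
\]
So $\|\tilde z-z^*\|_v\le\theta_2R$ and $\|z-\tilde z\|_v\le2R$. Theorem \ref{time}, with accuracy $1/(4\kappa')$, gives a vector within $R/(2\kappa')$ of $\tilde z$. This vector is within $(1-1/(2\kappa'))R$ of $z^*$. We repeat the procedure $O(\kappa'\log(1/\epsilon))$ times.
\end{proof}

Thus, for bounded $d$, the time is almost linear under (C3). Under (C2) it is almost linear as soon as one of $\theta_1,\theta_2$ stays away from one.

Finally we show that both the sparsity and the componentwise form of \eqref{lip} are needed. Consider an arbitrary randomized algorithm that knows $A$, $q$ and $\Psi$ and works in \emph{rounds}. In a round it chooses finitely many points, using the earlier answers, and receives the values of $\zeta$ at these points. Computation between rounds is free. Method \ref{new} uses one round for each iteration, since the points of Step 2 can be evaluated together with the first point of Step 3.

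\begin{thm}\label{lower}
Let $t,Q,d$ be integers with $1\le t\le Q$ and $d\ge16\ln(2Q)$, and let $0<\theta<1$. Put $n=(t+1)d$, $A=I$, $q=2e$ and $\beta=2\sqrt{\ln(2Q)/d}$. There is a matrix $\Psi\ge0$, with row sparsity $d$, $\chi=d$ and $\Psi e=\theta e$, such that the following statements hold for every algorithm with at most $t$ rounds and at most $Q$ evaluations.
\begin{enumerate}
\item For some $\zeta$ satisfying \eqref{lip}, we have $\|z^*\|=1$, and the output $z$ satisfies $\|z-z^*\|\ge\theta^t(1-\beta)^t$ with probability at least $1/2$.
\item For some $\theta$-contraction $\zeta$ in the maximum norm, with $\zeta_i$ depending only on those $z_j$ for which $\Psi_{ij}\ne0$, we have $\|z^*\|=1$, and $\|z-z^*\|\ge\theta^t$ with probability at least $1/2$.
\end{enumerate}
\end{thm}

\begin{proof}
Split $z$ into blocks $z^{[0]},\dots,z^{[t]}\in\R^d$. Let the blocks $(k+1,k)$ of $\Psi$, with indices modulo $t+1$, equal $\frac\theta dee^T$, and let the other blocks vanish. Grouping the columns by their position within a block gives $\chi=d$.

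Let $\sigma^0,\dots,\sigma^t$ be independent uniform vectors in $\{-1,1\}^d$. Define
\[
\zeta^{[0]}(z)=\sigma^0,\qquad\zeta^{[k+1]}(z)=\theta f_k(z^{[k]})\,\sigma^{k+1}\quad(0\le k<t),
\]
where in cases (1) and (2), respectively,
\begin{align*}
a_k&=\theta^k(1-\beta)^k,&f_k(x)&=\max\big\{0,\ d^{-1}(\sigma^k)^T[x]_{a_k}-\beta a_k\big\},\\
a_k&=\theta^k,&f_k(x)&=\max\big\{0,\ \min\{a_k,\sigma_1^kx_1,\dots,\sigma_d^kx_d\}\big\}.
\end{align*}
These maps have the required Lipschitz properties. Since $\|\zeta(z)\|\le1$, equation \eqref{jac} reduces to $z=\zeta(z)$. Its solution has the blocks $a_k\sigma^k$.

For fixed $x$, the probability that $f_k(x)\ne0$ is at most $(2Q)^{-2}$. In case (1) this is Hoeffding's bound $\exp(-\beta^2d/2)$. In case (2) the probability is at most $2^{-d}\le(2Q)^{-2}$.

Consider a simulated run, with the same limits $t$ and $Q$, in which blocks $j,\dots,t$ of every answer in round $j$ are replaced by zero. Its answers up to round $j$ involve only $\sigma^0,\dots,\sigma^{j-1}$. Hence its points in round $j$ are independent of $\sigma^{j-1},\dots,\sigma^t$, and its output is independent of $\sigma^t$.

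A simulated answer in round $j$ is wrong only if $f_k(z^{[k]})\ne0$ for some $k$ with $j-1\le k<t$. By the union bound, the simulated and the true run differ with probability at most $Qt(2Q)^{-2}\le1/4$. An output with error less than $a_t$ must have the signs $\sigma^t$ in its last block. In the simulated run this has probability at most $2^{-d}\le1/4$. So the true run has error at least $a_t$ with probability at least $1/2$. By averaging, the same holds for some fixed choice of the vectors $\sigma^k$.
\end{proof}

The problems in part (1) satisfy (C2) and (C3) with $v=e$. They also satisfy (C1), since $M=\Omega_1=\Omega_2=I$ and $N=\phi=0$ give $T=\Psi$. Recall that $-\ln(1-s)\le2s$ for $0\le s\le1/2$. Let $\theta\ge1/2$ and $d\ge16\ln(2Q)$. An algorithm that reaches accuracy $\epsilon$ with probability greater than $1/2$ in every dimension therefore needs
\[
t\ge\frac16\min\Big\{\kappa,\sqrt{\frac{d}{\ln(2Q)}}\Big\}\ln\frac1\epsilon
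\]
rounds. Plain iteration uses $O(\kappa\log(1/\epsilon))$ rounds. On these problems Method \ref{new} uses $O(\sqrt d\log(1/\epsilon))$ rounds, with $Q=O(d\log(1/\epsilon))$. The better of the two is thus optimal up to a factor $O(\sqrt{\ln(2Q)})$.

\section{Conclusion}

The componentwise Lipschitz bound that underlies the convergence theory of modulus-based methods gives much more than convergence. It allows the ICP to be solved with a number of iterations and evaluations governed by the sparsity pattern of $\Psi$ alone. The iteration count is optimal up to a logarithmic factor. Sparse componentwise contractions, and with them a wide class of ICPs with $H_+$-matrices, can be solved in almost linear time.

Two questions remain open. The dependence on $d$ of the total number of evaluations, as opposed to rounds, is located only between $\sqrt d$ and $d$, up to logarithmic factors. Also, we have no almost linear time bound under (C1) or (C2) beyond the cases of Corollary \ref{cortime}. The constants in the methods have not been optimized, and no numerical experiments are reported.

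\end{document}
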